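\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}

\title{Contractive Hamiltonian Neural ODEs\\ with Logarithmic Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian neural ODE becomes contractive, and hence robust to input perturbations, when enough damping is added. The known design rule requires damping of order $\sqrt\chi$, where $\chi$ bounds the condition number of the Hessian of the Hamiltonian. This rule was recently shown to be optimal for constant quadratic metrics. We prove that far less damping suffices when the directions of the weights are taken into account. For orthogonal directions in dimension $n$, with arbitrarily varying gains and biases, damping of order $\log\min\{n,\chi\}$ is enough, plus a term proportional to the square root of the speed at which the directions rotate. Matching examples show that both terms are optimal up to absolute constants. For any finite set of directions, orthogonal or not, we obtain a threshold that does not depend on $\chi$. The guarantees also hold after Forward Euler discretization and exclude exploding gradients.
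\end{abstract}

\begin{IEEEkeywords}
Neural networks, Contraction theory, Port-Hamiltonian systems, Switched systems
\end{IEEEkeywords}

\section{INTRODUCTION}

\IEEEPARstart{A}{neural} ODE (NODE) processes its input by using it as the initial state of a trainable dynamical system~\cite{chen}. If the system is contractive~\cite{ls}, errors in the input fade exponentially with depth. Zakwan, Xu, and Ferrari-Trecate~\cite{zxf} obtained this property by adding a scalar damping $\gamma$ to a Hamiltonian network. Damping also suppresses the differences between inputs that a classifier must retain, so one wants to know how little of it is needed.

Let $\omega$ be the norm of the interconnection matrix, let the Hessian of the Hamiltonian have spectrum in $[c_1,c_2]$, and put $\chi=c_2/c_1$. After its free parameter is optimized, the main theorem of~\cite{zxf} gives contractivity for
\begin{equation}\label{eq:gQ}
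\gamma>\gamma_Q:=\omega\,\frac{\chi-1}{2\sqrt\chi}.
\end{equation}
Its proof uses a linear matrix inequality (LMI) of Barabanov, Ortega, and Pyrkin~\cite{bop}, which refines~\cite{yy}. The closest later work is by Shima and Bullo~\cite{sb}. They show that~\eqref{eq:gQ} is necessary and sufficient for one constant quadratic metric to certify all Hamiltonians with these Hessian bounds, and they find the best rate. They list structured classes, such as separable Hamiltonians, and discretized systems as open directions.

Certificates that use the element-wise structure of a network include LMIs with diagonal multipliers~\cite{gpkb} and weighted $\ell_1$ or $\ell_\infty$ norms~\cite{dpb}. The latter express diagonal dominance, as in the theory of asynchronous iterations~\cite{cm}. Even for constant orthogonal weights, the first kind can require damping of order $\omega\sqrt\chi$ and the second of order $\omega\sqrt n$ (Section~\ref{sec:ex}).

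In this paper, we reduce the requirement to order $\omega\log\min\{n,\chi\}$ for weights with fixed or slowly rotating orthogonal directions. More precisely, we determine the critical damping of this class up to absolute constants, jointly in the dimension, the condition number, and the rotation speed. We also prove a threshold independent of $\chi$ for every finite set of directions. Some information beyond $c_1$ and $c_2$ is indispensable for such results: for rapidly rotating directions, we show that contractivity itself can fail at $\gamma=\gamma_Q$.

The main proof is a small-gain argument in a norm on whole trajectories. It uses the square-variation form of the Rademacher--Menshov inequality~\cite{ll}, and the norm is inspired by the interpolation spaces of Pisier and Xu~\cite{px}. The logarithmic lower bound exploits the classical growth of triangular truncation~\cite{kp}, which also underlies Oswald's analysis of cyclic relaxation~\cite{oswald}. The result for finite sets of directions builds on a theorem of G\"unt\"urk and Thao~\cite{gt}.

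{\it Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The extreme eigenvalues of a symmetric matrix are $\underline\lambda$ and $\bar\lambda$. For even $n$, $J_n=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]\in\mathbb R^{n\times n}$. We write $x\asymp y$ if $x/y$ lies between two positive absolute constants.

{\it Organization:} Section~II describes the model, Section~III states the results, and Section~IV compares them with earlier certificates. Section~V concludes. The proofs are in the Appendix.

\section{PRELIMINARIES}

\subsection{Damped Hamiltonian neural ODEs}
The model of~\cite{zxf} is
\begin{equation}\label{eq:node}
\dot\xi=F\big(K^\top\sigma(K\xi+b)+(L^\top L+\kappa I)\xi\big),
\end{equation}
where $\xi\in\mathbb R^n$, $F=J-\gamma I$, and $\gamma,\kappa>0$. The matrix $J=-J^\top$ is constant, with $\omega=\|J\|>0$. The weights $K(t),L(t)\in\mathbb R^{n\times n}$ and the bias $b(t)$ are bounded and measurable. The activation $\sigma$ acts element-wise, and its difference quotients lie in $[0,S]$. We fix $c_2\ge c_1>0$ such that, at all times,
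\begin{equation}\label{eq:c}
\begin{aligned}
c_1&\le\underline\lambda(L^\top L)+\kappa,\\
c_2&\ge\bar\lambda(L^\top L)+S\bar\lambda(K^\top K)+\kappa,
\end{aligned}
\end{equation}
and we set
\[
\chi=c_2/c_1,\qquad m=\min\{n,\chi\},\qquad\delta=\omega/\gamma .
\]
The Forward Euler (FE) network with step $h$ obtains $\xi_{k+1}$ by adding to $\xi_k$ the right-hand side of~\eqref{eq:node} at $(kh,\xi_k)$, multiplied by $h$.

\subsection{Contraction}
\begin{definition}
The NODE~\eqref{eq:node} is contractive with overshoot $C$ and rate $\rho>0$ if the difference $y$ of any two solutions obeys
\begin{equation}\label{eq:contr}
\|y(t)\|\le Ce^{-\rho t}\|y(0)\|\quad\text{for all }t\ge0.
\end{equation}
\end{definition}
We work on $[0,\infty)$, so that the constants do not depend on the depth of the network. Taking difference quotients of $\sigma$ gives
\begin{equation}\label{eq:diff}
\dot y=FM(t)y,\qquad M=K^\top\Sigma K+L^\top L+\kappa I,
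\end{equation}
where $\Sigma(t)$ is diagonal with entries in $[0,S]$. Thus $c_1I\preceq M\preceq c_2I$. For the FE network, $y_{k+1}=(I+hFM_k)y_k$ with matrices $M_k$ of the same form.

Writing $M$ as $\frac{c_1+c_2}2I$ plus a remainder shows that~\eqref{eq:contr} holds with $C=1$ and
\[
\rho=\tfrac12\big(\gamma(c_1+c_2)-(c_2-c_1)\sqrt{\gamma^2+\omega^2}\big).
\]
This is the rate of~\cite{sb}. It is positive exactly under~\eqref{eq:gQ}.

\section{CONTRACTIVITY BELOW THE QUADRATIC THRESHOLD}

We first treat orthogonal directions and show that the resulting condition is optimal. We then remove orthogonality and discuss gradients.

\subsection{Logarithmic damping}
\begin{assumption}\label{ass}
$K(t)=G_K(t)W(t)$ and $L(t)=G_L(t)W(t)$, where $G_K(t),G_L(t)$ are diagonal, $W(t)$ is orthogonal, and $\|W(t)-W(t')\|\le\nu|t-t'|$.
\end{assumption}

The gains $G_K,G_L$ and the bias may vanish, jump, or oscillate at any speed. No relation between $W$ and $J$ is assumed. Our main result is proved in Appendices~A and~B.

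\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\gamma\ge18\,\omega\log_2(32m)$. Then~\eqref{eq:contr} holds with
\begin{equation}\label{eq:rate}
C=e^{120\delta^2},\qquad\rho=(1-360\delta^2)\gamma c_1-120\,\delta\nu .
\end{equation}
In particular, if
\begin{equation}\label{eq:main}
\gamma\ge18\max\Big\{\omega\log_2(32m),\ \sqrt{\omega\nu/c_1}\Big\},
\end{equation}
then~\eqref{eq:node} is contractive with overshoot $1.02$ and rate $\gamma c_1/2$. The same estimates hold for the FE network at $t=Nh$, for every $N$, provided that $h\gamma(c_1+c_2)\le1$.
\end{theorem}

For $\nu=0$, condition~\eqref{eq:main} replaces $\sqrt\chi$ by $\log\chi$ uniformly in the dimension. In a fixed dimension, it stays bounded as $\chi\to\infty$. Hence one value of $\gamma$, chosen before training, makes~\eqref{eq:node} contractive for all gains, all biases, and all constant $W$. The rate is within a factor of two of the best possible, since $K=L=0$ and $\kappa=c_1$ give exactly $\gamma c_1$.

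\begin{remark}
The proof only uses that $M=W^\top DW$, with $D(t)$ diagonal and $c_1I\preceq D\preceq c_2I$. Theorem~\ref{thm:main} therefore also applies, with $\nu=0$, to $\dot\xi=F\nabla H(\xi,t)$ for every separable $H=\sum_iH_i(\xi_i,t)$ whose curvatures lie in $[c_1,c_2]$.
\end{remark}

\subsection{Optimality}
Take $n$ even, $J=\omega J_n$, and $\sigma=\tanh$ with $S=1$. Let $\gamma_*$ be the infimum of all $\gamma_0\ge0$ with the following property: for $\gamma>\gamma_0$, every NODE~\eqref{eq:node} satisfying~\eqref{eq:c} and Assumption~\ref{ass} is contractive. This definition refers to no metric or certificate. The next result is proved in Appendix~C.

\begin{theorem}\label{thm:opt}
For all even $n\ge2$, $c_2\ge c_1>0$, $\omega>0$, and $\nu\ge0$,
\begin{equation}\label{eq:order}
\omega+\gamma_*\asymp\omega\log(2m)+\min\Big\{\omega\sqrt\chi,\sqrt{\omega\nu/c_1}\Big\}.
\end{equation}
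Moreover, $\gamma_*=\gamma_Q$ whenever $\nu\ge\omega(c_1+c_2)/2$.
\end{theorem}

Within this class, the square root in~\eqref{eq:gQ} is thus caused by fast rotation of the directions. Switching of the gains and activations costs only a logarithm, and that logarithm cannot be removed.

\subsection{Non-orthogonal directions}
Let $\cW$ be a finite set of unit vectors. An \emph{orbit} is a finite sequence $x_{k+1}=(I-w_kw_k^\top)x_k$ with $w_k\in\cW$, and its \emph{length} is $\sum_k\|x_{k+1}-x_k\|$. Let $\ell$ be the supremum of the lengths of orbits with $\|x_0\|=1$. It is finite by~\cite{gt}. Appendix~D includes a short proof of this fact and establishes the following result.

\begin{theorem}\label{thm:finite}
Suppose that, at each time, every row of $K(t)$ and $L(t)$ is a multiple of some $w^\top$ with $w\in\cW$. If $\gamma>(\ell+1)\omega$, then~\eqref{eq:node} is contractive with
\[
C=\frac{\gamma}{\gamma-\ell\omega},\qquad\rho=\kappa(\gamma-C\omega).
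\]
The same estimate holds for the FE network if $h\gamma nc_2\le1$.
\end{theorem}

This covers all constant weights and, more generally, all weights taking finitely many values. The threshold does not depend on $\kappa$, on $S$, on the lengths of the rows, or on the order and speed of switching. By contrast, for $L=0$ and any fixed $K\ne0$, $\gamma_Q$ grows like $\kappa^{-1/2}$ as $\kappa\to0$. For an orthonormal basis, $\ell=\sqrt n$. Nearly dependent directions can make $\ell$ much larger.

\subsection{Non-exploding gradients}
The hypotheses of Theorems~\ref{thm:main} and~\ref{thm:finite} are invariant under time shifts. So the map from the state at time $T-t$ to the state at time $T$ is $Ce^{-\rho t}$-Lipschitz. Under Assumption~\ref{ass} and~\eqref{eq:main}, the backward sensitivity matrix therefore satisfies
\[
\Big\|\frac{\partial\xi(T)}{\partial\xi(T-t)}\Big\|\le1.02\,e^{-\gamma c_1t/2}
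\]
wherever it exists. The same holds between any two layers of the FE network, under the step-size condition of Theorem~\ref{thm:main}.

\section{EXAMPLE}\label{sec:ex}

We exhibit a time-invariant network for which the earlier certificates need much more damping, even when tailored to its weights. Let $n\ge2$ be a power of two and let $Y$ be an orthogonal matrix of order $n/2$ with entries $\pm\sqrt{2/n}$. For $c_2>c_1$, take $J=\omega J_n$, $\sigma=\tanh$, $L=0$, $b=0$, $\kappa=c_1$, and
\[
K=\sqrt{c_2-c_1}\,W,\qquad W=\diag(Y,I).
\]

\subsection{Quadratic metrics}
The closure of the set of Jacobians contains $A_1=F\diag(c_1I,c_2I)$ and $A_2=F\diag(c_2I,c_1I)$. The product $A_1A_2$ is a direct sum of copies of a $2\times2$ matrix with trace $2\gamma^2c_1c_2-\omega^2(c_1^2+c_2^2)$ and determinant $(\gamma^2+\omega^2)^2c_1^2c_2^2$. For $\gamma\le\gamma_Q$, it therefore has a real eigenvalue $-\lambda<0$.

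This is the obstruction of~\cite{sn}. If $A_1A_2x=-\lambda x$ and $y=A_2x$, then $y^\top XA_1y=-\lambda x^\top XA_2x$ for every symmetric $X$, so the two quadratic forms cannot both be negative. No constant quadratic metric certifies contraction unless $\gamma>\gamma_Q$, whichever multipliers are used to find it.

\subsection{Diagonal dominance}
In the neuron coordinates $W\xi$, the Jacobian at the origin is $c_2(WJW^\top-\gamma I)$. A diagonally weighted $\ell_1$ or $\ell_\infty$ certificate requires this matrix to remain Hurwitz when its off-diagonal entries are replaced by their absolute values. This means $\gamma>\omega\sqrt{n/2}$.

Theorem~\ref{thm:main} needs only $\gamma\ge18\,\omega\log_2(32\min\{n,\chi\})$. Its constants are not optimized, and for moderate parameters the earlier conditions can be the better ones. It improves on~\eqref{eq:gQ} in every dimension once $\chi\ge10^6$.

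\section{CONCLUSIONS}
We determined, up to absolute constants, the damping that makes Hamiltonian NODEs with orthogonal directions contractive. For fixed directions it is logarithmic, although quadratic metrics can require a square root. For any finite set of directions, the required damping stays bounded as the condition number grows. The sharp dependence on the geometry of non-orthogonal directions remains open, and we have not tested the effect of the smaller damping on classification accuracy.

\section{APPENDIX}

\subsection{A norm on trajectories}
Fix diagonal matrices $\Theta_0,\dots,\Theta_{N-1}$ with entries in $[0,1]$ and $\sum_k\|\Theta_k\|\le\chi$. Put $P_k=\prod_{j<k}(I-\Theta_j)$ and
\[
\Lambda=9\log_2(32m)\ge45 .
\]
A \emph{path} is a sequence $f=(f_0,\dots,f_N)$ in $\mathbb R^n$ with $f_0=0$. For any sequence $u$, let $\cT u$ be the path $g$ given by
\[
g_{k+1}=g_k+\Theta_k(u_k-g_k).
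\]
Write $f^i$ for the $i$th coordinate of $f$, and define
\begin{align*}
V_p(f)&=\sup_{k_0<k_1<\cdots}\Big(\sum_j\|f_{k_{j+1}}-f_{k_j}\|^p\Big)^{1/p},\\
U(f)&=\Big(\sum_iV_2(f^i)^2\Big)^{1/2},\qquad\|f\|_\infty=\max_k\|f_k\|.
\end{align*}
Every path satisfies $\|f\|_\infty\le V_2(f)\le U(f)\le V_1(f)$. A \emph{resampling} of $f$ is a path $k\mapsto f_{\tau(k)}$ with $\tau$ nondecreasing and $\tau(0)=0$. Resampling increases none of these quantities.

Call a path an \emph{atom} if
\[
V_2(f)\le1\quad\text{and}\quad V_1(f)\,\|f\|_\infty\le m .
\]
Let $\|f\|_*$ be the infimum of $\sum_j|\lambda_j|$ over all finite expansions $f=\sum_j\lambda_jf^{(j)}$ into atoms. A path with a single jump of unit size is an atom. Hence $\|\cdot\|_*$ is a norm, and
\[
V_2(f)\le\|f\|_*\le V_1(f).
\]

\begin{lemma}\label{lem}
Let $f$ be a path.
\begin{enumerate}
\item[(i)] $U(f)\le\frac\Lambda3\|f\|_*$.
\item[(ii)] $\|\cT f\|_*\le\Lambda\|f\|_*$.
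\item[(iii)] For a constant sequence $x$, $\|\cT x\|_*\le\|(I-P_N)^{1/2}x\|$. For any sequence $\beta$, $\|\cT\beta\|_*\le\|\beta_0\|+V_1(\beta)$.
\item[(iv)] For any matrices $B_k$,
\[
\|(B_kf_k)_k\|_*\le\Big(\|B_0\|+\sum_k\|B_{k+1}-B_k\|\Big)\|f\|_*.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In (i), (ii), and (iv), we may assume that $f$ is a nonzero atom.

(i) Let $\varphi:[0,1]\to\mathbb R^n$ traverse the polygon $f_0,\dots,f_N$ at constant speed $V_1(f)$. The linear interpolant of $f$ is $t\mapsto\int_0^1f_{\lfloor t+s\rfloor}\,ds$, so convexity gives $V_2(\varphi)\le1$. For $j\ge0$, let $a_j^2$ be the sum of the squared norms of the increments of $\varphi$ over the $2^j$ dyadic intervals of length $2^{-j}$. Then
\[
a_j\le\min\big\{1,\ 2^{-j/2}V_1(f),\ 2^{1+j/2}\|f\|_\infty\big\}.
\]
The indices for which the last two terms both exceed $1$ lie in an interval of length at most $2\log_2(2m)$. The other indices contribute two geometric series, each at most $(1-2^{-1/2})^{-1}<3.5$. Hence
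\[
\sum_ja_j\le2\log_2(2m)+8=2\log_2(32m).
\]
We now use the Rademacher--Menshov argument, as in~\cite{ll}. An interval with dyadic endpoints splits into dyadic intervals, at most two of each length, and non-overlapping intervals use different pieces. By continuity and the triangle inequality,
\[
V_2(\varphi^i)\le\sqrt2\sum_j\Big(\sum_{l=0}^{2^j-1}\big|\varphi^i(\tfrac{l+1}{2^j})-\varphi^i(\tfrac l{2^j})\big|^2\Big)^{1/2}.
\]
Minkowski's inequality over $i$ gives $U(f)\le\sqrt2\sum_ja_j\le\Lambda/3$.

(ii) The scalar path $(\cT f)^i$ is affine in each entry $(\Theta_k)_{ii}$ separately. It is a resampling of $f^i$ when all these entries are $0$ or $1$. In general, it is therefore a convex combination of resamplings of $f^i$. By (i), the path $g=\frac3\Lambda\cT f$ has $V_2(g)\le U(g)\le1$. We must show $\|g\|_*\le3$, and may assume $g\ne0$.

Suppose that $m=\chi$. The same representation gives $\|f_k-(\cT f)_k\|\le U(f)$. Hence $V_1(g)\le\sum_k\|\Theta_k\|\le\chi$, and $g$ is an atom.

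Suppose instead that $m=n$. We have
\[
V_1(\cT f)\le\sum_iV_1(f^i)\le\sqrt n\,V_1(f)
\]
and $\|\cT f\|_\infty\le\sqrt n\|f\|_\infty$. Thus $V_1(g)\|g\|_\infty\le n^2$. We split $g$ at the amplitude $r=\|g\|_\infty/n$. Put $\bar g_0=0$ and
\[
\bar g_k=\begin{cases}g_k,&\text{if }\|g_k-\bar g_{k-1}\|>r,\\ \bar g_{k-1},&\text{otherwise.}\end{cases}
\]
This is a resampling of $g$ whose nonzero jumps exceed $r$. So $V_1(\bar g)\le V_2(g)^2/r\le n/\|g\|_\infty$, and $\bar g$ is an atom. The path $\hat g=(g-\bar g)/2$ satisfies $V_2(\hat g)\le1$, $V_1(\hat g)\le V_1(g)$, and $\|\hat g\|_\infty\le r$, so it is also an atom. Since $g=\bar g+2\hat g$, we get $\|g\|_*\le3$.

(iii) Put $a=\|(I-P_N)^{1/2}x\|$. The coordinates of $(\cT x)_k=(I-P_k)x$ are monotone in $k$, so $U(\cT x)\le a$ and $V_1(\cT x)\le\sqrt n\,a$. Since $\sum_k\Theta_kP_k=I-P_N$, Cauchy--Schwarz also gives
\[
V_1(\cT x)\le\sum_k\|\Theta_k\|^{1/2}(x^\top\Theta_kP_kx)^{1/2}\le\sqrt\chi\,a .
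\]
Thus $\cT x$ is $a$ times an atom. Now let the input be $0$ before index $j$ and $x$ from index $j$ on. The same argument, with $\Theta_0,\dots,\Theta_{j-1}$ replaced by $0$, bounds the $*$-norm of the output by $\|x\|$. Writing $\beta$ as a sum of such inputs proves the second claim.

(iv) We have
\[
B_kf_k=B_0f_k+\sum_j(B_{j+1}-B_j)\mathbf 1_{k>j}f_k .
\]
Each path $(\mathbf 1_{k>j}f_k)_k$ is a resampling of $f$, hence an atom. A constant matrix of norm at most $1$ maps atoms to atoms, and the claim follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
The hypothesis gives $\Lambda\delta\le1/2$, so $\delta\le1/90$. We first bound the product $\Pi$ of $N$ consecutive matrices $I+hFM_k$, where $M_k=W_k^\top D_kW_k$, each $D_k$ is diagonal with entries in $[c_1,c_2]$, and $\|W_{k+1}-W_k\|\le h\nu$. Put $t=Nh$.

\emph{Step 1: reduction to blocks.} By transposing $\Pi$ and reversing the indices, we may replace the factors by $I+hM_kF^\top$. Define
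\begin{gather*}
s=h\gamma c_1\le\tfrac12,\qquad\varepsilon=\frac s{1-s},\qquad B=-J/\gamma,\\
\Theta_k=\frac{h\gamma(D_k-c_1I)}{1-s}.
\end{gather*}
The entries of $\Theta_k$ lie in $[0,1]$, and $\|\Theta_k\|\le\varepsilon\chi$. After division of each factor by $1-s$, the recursion is
\begin{equation}\label{eq:x}
x_{k+1}=x_k+\varepsilon Bx_k+W_k^\top\Theta_kW_k(Bx_k-x_k).
\end{equation}
Cut the steps into consecutive blocks, each as long as possible subject to two conditions. It has at most $\lfloor1/\varepsilon\rfloor$ steps, and the sum of $\|W_{k+1}-W_k\|$ over consecutive steps inside it is at most $\delta$.

Each block but the last either has $\lfloor1/\varepsilon\rfloor\ge1/(3s)$ steps, or exceeds the bound $\delta$ when its link to the next block is included. So there are at most $1+3\gamma c_1t+\nu t/\delta$ blocks. We will show that each block multiplies $\|x\|$ by at most $e^{120\delta^2}$. Since $(1-s)^N\le e^{-\gamma c_1t}$, this gives $\|\Pi\|\le Ce^{-\rho t}$ with the constants~\eqref{eq:rate}.

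\emph{Step 2: small gain on one block.} Relabel the steps of a block as $0,\dots,N-1$, set $W_N=W_{N-1}$, and take $\|x_0\|=1$. Here $\sum_k\|\Theta_k\|\le\chi$, so Lemma~\ref{lem} applies. With $z_k=W_kx_k$ and $B_k=W_kBW_k^\top$, equation~\eqref{eq:x} becomes
\begin{gather*}
z_{k+1}=z_k+\Theta_k(B_kz_k-z_k)+r_k+r_k',\\
r_k=\varepsilon B_kz_k,\qquad r_k'=(W_{k+1}-W_k)x_{k+1}.
\end{gather*}
Put $f_k=z_k-z_0$, $q_k=\sum_{j<k}(r_j+r_j')$, and
\begin{gather*}
a=\|(I-P_N)^{1/2}z_0\|,\qquad\mu=\|f\|_*,\\
R=\sum_k(\|r_k\|+\|r_k'\|).
\end{gather*}
Since $\|z_k\|\le1+\mu$, the two block conditions give
\begin{equation}\label{eq:R}
R\le2\delta(1+\mu)\le2\delta+\mu/45 .
\end{equation}
They also give
\[
\|B_0\|+\sum_k\|B_{k+1}-B_k\|\le\delta+2\delta^2\le\tfrac{46}{45}\delta .
\]
The sequence $\tilde z=z-q$ starts at $z_0$ and satisfies
\begin{equation}\label{eq:zt}
\tilde z_{k+1}=\tilde z_k+\Theta_k(u_k-\tilde z_k),\qquad u_k=B_kf_k+\beta_k,
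\end{equation}
where $\beta_k=B_kz_0-q_k$ obeys $\|\beta_0\|+V_1(\beta)\le\frac{46}{45}\delta+R$. Equivalently, $f=q+\cT u-\cT z_0$. Lemma~\ref{lem}(ii)--(iv) and $\Lambda\delta\le1/2$ yield
\[
\mu\le R+\tfrac{23}{45}\mu+\big(\tfrac{46}{45}\delta+R\big)+a .
\]
Combining this with~\eqref{eq:R}, we obtain
\begin{equation}\label{eq:muR}
\mu\le2.25a+12\delta,\qquad R\le0.05a+2.3\delta .
\end{equation}

\emph{Step 3: energy balance.} Let $v^i=\max_k|u_k^i|$. By Lemma~\ref{lem}(i), (iv), and~\eqref{eq:muR},
\[
\|v\|\le\tfrac{23}{135}\mu+\tfrac{46}{45}\delta+R\le0.45a+6\delta .
\]
By~\eqref{eq:zt}, $\tilde z_N^i$ is a convex combination of $z_0^i$, with weight $(P_N)_{ii}$, and the numbers $u_k^i$. Convexity of the square gives
\[
\|\tilde z_N\|^2\le1-a^2+\|v\|^2 .
\]
Skew-symmetry gives $z_k^\top r_k=0$. The identity $\|z_{k+1}-r_k'\|=\|z_{k+1}\|$ gives $2z_{k+1}^\top r_k'=\|r_k'\|^2$. Since $\|z_N-z_k\|\le V_2(f)\le\mu$ for all $k$, it follows that $2z_N^\top q_N\le2\mu R+R^2$. Therefore
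\begin{align*}
\|z_N\|^2&=\|\tilde z_N\|^2+2z_N^\top q_N-\|q_N\|^2\\
&\le1-a^2+\|v\|^2+2\mu R+R^2\\
&\le1-0.57a^2+17.2a\delta+97\delta^2\le1+240\delta^2 .
\end{align*}
This proves the block estimate, and hence~\eqref{eq:rate} for the FE network.

\emph{Step 4: continuous time.} In~\eqref{eq:diff}, $M=W^\top DW$ with $D=G_K\Sigma G_K+G_L^2+\kappa I$. Fix $t>0$ and let $h=t/N$. Take $W_k=W(kh)$, and let $D_k$ be the mean of $D$ over $[kh,(k+1)h]$. The transition matrix over this interval is $I+hFW_k^\top D_kW_k+O(h^2)$, uniformly in $k$. As $N\to\infty$, the products $\Pi$ therefore converge to the transition matrix over $[0,t]$, which inherits their bound.

Finally, $\delta\le1/90$ gives $e^{120\delta^2}<1.02$ and $360\delta^2<0.05$. Under~\eqref{eq:main}, $120\delta\nu\le\frac{120}{324}\gamma c_1$, so $\rho\ge\gamma c_1/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:opt}}
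The upper bounds follow from Theorem~\ref{thm:main} and from $\gamma_*\le\gamma_Q\le\omega\sqrt\chi$.

For the lower bounds, take $L=0$, $b=0$, $\kappa=c_1$, and $K=(D-c_1I)^{1/2}W$, where $D(t)$ is diagonal with entries in $[c_1,c_2]$. The origin is an equilibrium of~\eqref{eq:node}, with linearization $\dot y=FW^\top DWy$. Differentiating~\eqref{eq:contr} with respect to the initial state shows that contractivity forces every solution of this linear system to tend to zero. We give two choices of $W$ and $D$ for which this fails.

\emph{Rotating directions.} Let $W(t)=e^{-\nu_0tJ_n}$ with $0\le\nu_0\le\nu$, and let $D=\diag(c_1I,c_2I)$. The equation for $z=Wy$ is a direct sum of copies of
\[
\dot z=\begin{bmatrix}-\gamma c_1&\omega c_2-\nu_0\\ \nu_0-\omega c_1&-\gamma c_2\end{bmatrix}z .
\]
This matrix has a nonnegative eigenvalue if
\[
\gamma^2c_1c_2\le(\nu_0-\omega c_1)(\omega c_2-\nu_0).
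\]
For $\nu_0=\omega(c_1+c_2)/2$, the condition reads $\gamma\le\gamma_Q$. This proves the last assertion of the theorem.

In general, put $\zeta=\min\{\chi,\nu/(\omega c_1)\}$. If $\zeta\ge4$, the choice $\nu_0=\omega c_1\zeta/2$ gives $\gamma_*\ge\omega\sqrt{\zeta/8}$. So in all cases
\begin{equation}\label{eq:low1}
\omega+\gamma_*\ge\omega\sqrt{\zeta/8}.
\end{equation}

\emph{Fixed directions.} Let $p$ be even, with $2\le p\le n$ and $3\cdot10^5p^2\le\chi$. We show that
\begin{equation}\label{eq:low2}
\gamma_*\ge\frac{\omega\ln p}{8\pi}.
\end{equation}
Define $Z\in\mathbb R^{p\times p}$ on the standard basis by $Ze_j=e_{j+1}$ for $j<p$ and $Ze_p=-e_1$. It is orthogonal, with characteristic polynomial $\lambda^p+1$. Hence
\[
\det Z=1,\quad\det(Z-I)=2,\quad(I-Z)^{-1}=\tfrac12\sum_{l=0}^{p-1}Z^l .
\]
Its eigenvalues are $e^{\pm\mathrm i\theta_j}$, where $\theta_j=(2j-1)\pi/p$ and $1\le j\le p/2$. Let $Q$ be the function of $Z$ that takes the value $\pm\mathrm i$ at $e^{\pm\mathrm i\theta_j}$. This discrete Hilbert transform is real, skew-symmetric, and orthogonal. We have $Q=\sum_{l=0}^{p-1}\alpha_lZ^l$, where
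\[
\alpha_l=\frac2p\sum_{j=1}^{p/2}\sin(l\theta_j)=
\begin{cases}\dfrac{2}{p\sin(\pi l/p)},&l\text{ odd},\\[1ex]0,&l\text{ even}.\end{cases}
\]
Put $A=\sum_l\alpha_l$. From $\sum_l\alpha_l^2=1$ we get $A\ge1$, and from $\sin x\le x$ we get $A\ge(\ln p)/\pi$.

All skew-symmetric orthogonal matrices of a given order are orthogonally similar. We can thus choose a constant $W$ such that $WJ_nW^\top$ is block diagonal with first block $Q$. We restrict $z=Wy$ to this block and set the other entries of $D$ to $c_1$. With $\eta=\gamma/\omega$, the dynamics are $\dot z=\omega(Q-\eta I)Dz$.

Suppose that $\eta\le A/8$, and put $\tau=8/A$ and $E=e_1e_1^\top$. Divide time into slots of duration $\tau/(\omega c_2)$. In slot $k=0,1,\dots$, use the diagonal matrix
\[
D=c_1I+(c_2-c_1)Z^kEZ^{-k}.
\]
Since $Q$ commutes with $Z$, the transition matrix over the first $k$ slots is $Z^k(Z^{-1}\Psi)^k$, where
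\[
\Psi=\exp\big(\tau(Q-\eta I)(E+\chi^{-1}(I-E))\big).
\]
It suffices to prove $\det(Z-\Psi)<0$, because $Z^{-1}\Psi$ then has a real eigenvalue larger than $1$.

Let $v=(Q-\eta I)e_1$. As $e_1^\top v=-\eta$ and $\eta\tau\le1$,
\[
\Psi_0:=e^{\tau ve_1^\top}=I+\vartheta ve_1^\top,\qquad
\vartheta=\frac{1-e^{-\eta\tau}}\eta\in[\tfrac\tau2,\tau].
\]
For $0<l<2p$, $e_1^\top Z^le_1$ equals $-1$ if $l=p$ and $0$ otherwise. Hence $e_1^\top(I-Z)^{-1}v=-(A+\eta)/2$, and
\[
\det(Z-\Psi_0)=2\big(1-\tfrac\vartheta2(A+\eta)\big)\le-2 .
\]
We have $\|\tau(Q-\eta I)\|\le9$ and $\|(I-Z)^{-1}\|\le p/2$. The Sherman--Morrison formula therefore gives
\[
\|(Z-\Psi_0)^{-1}\|\le p/2+9p^2/4\le3p^2 .
\]
The exponents defining $\Psi$ and $\Psi_0$ have norm at most $9$ and differ by at most $9/\chi$. So $\|\Psi-\Psi_0\|\le9e^9/\chi<1/(3p^2)$. Every matrix on the segment from $Z-\Psi_0$ to $Z-\Psi$ is thus invertible, and $\det(Z-\Psi)<0$. This proves~\eqref{eq:low2}.

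If an admissible $p$ exists, the largest one satisfies $\ln p\ge\frac12\ln m-8$. If none exists, then $m\le\chi<1.2\cdot10^6$. In both cases, $\omega+\gamma_*$ is at least an absolute constant times $\omega\log(2m)$. Together with~\eqref{eq:low1}, this proves~\eqref{eq:order}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:finite}}
\emph{Finiteness of $\ell$} (a special case of~\cite{gt}). Since $\cW$ is finite, there is $\Gamma\ge1$ such that $\|x\|\le\Gamma\max_{w\in\cW'}|w^\top x|$ for every nonempty $\cW'\subseteq\cW$ and every $x\in\operatorname{span}\cW'$. Call $\|x_0\|^2-\|x_N\|^2=\sum_k\|x_{k+1}-x_k\|^2$ the \emph{loss} of an orbit. We show by induction on $r$ that there is a finite $\ell_r$ such that
\[
\text{length}\le\ell_r\sqrt{\text{loss}}
\]
whenever the directions used span a space of dimension at most $r$. We start from $\ell_0=0$.

Let the directions span a space $\mathcal E$ of dimension $r$. The component of $x_0$ orthogonal to $\mathcal E$ affects neither length nor loss, so assume $x_0\in\mathcal E$. Cut the orbit into segments, ending each one as soon as its directions span $\mathcal E$. Only the last segment can be incomplete. Put $G=\Gamma(\ell_{r-1}+1)$. Applying the induction hypothesis to all but the final step shows that each segment has length at most $G/\Gamma$ times the square root of its loss.

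If a complete segment starts at $x$, then $|w^\top x|$ is at most its length for every direction $w$ it uses, because the segment visits $w^\perp$. Its loss is therefore at least $\|x\|^2/G^2$, and it multiplies the norm by at most $1-1/(2G^2)$. Summing a geometric series bounds the total length by $2G^3\|x_0\|$. The first segment is complete, so $\|x_0\|\le G\sqrt{\text{loss}}$. We may take $\ell_r=2G^4$, and $\ell\le\ell_n<\infty$.

\emph{A contracting norm.} Let $\psi(x)$ be the supremum of the lengths of the orbits starting at $x$. It is a supremum of seminorms, hence a seminorm. It satisfies $\psi(x)\le\ell\|x\|$ and
\[
\psi\big((I-ww^\top)x\big)\le\psi(x)-|w^\top x|,\qquad w\in\cW .
\]
Define $\|x\|_\cW=\|x\|+C\delta\,\psi(x)$. Since $1+C\delta\ell=C$, we have $\|x\|\le\|x\|_\cW\le C\|x\|$. The matrix $A_w=I+Fww^\top/\gamma$ acts by
\[
A_wx=(I-ww^\top)x+(w^\top x)Jw/\gamma .
\]
The first term has $\cW$-norm at most $\|x\|_\cW-C\delta|w^\top x|$, and the second at most $C\delta|w^\top x|$. So $\|A_w\|_\cW\le1$.

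In~\eqref{eq:diff}, $M=\kappa I+\sum_wd_www^\top$ with $d_w\ge0$ and $d:=\kappa+\sum_wd_w\le\operatorname{tr}M\le nc_2$. Thus
\[
I+hFM=(1-h\gamma d)I+h\gamma\sum_wd_wA_w+h\kappa J .
\]
For $h\gamma nc_2\le1$, its $\cW$-norm is at most $1-h\gamma\kappa+h\kappa C\omega=1-h\rho$. Here $\rho>0$ because $\gamma>(\ell+1)\omega$. Letting $h\downarrow0$ shows that the logarithmic $\cW$-norm of $FM$ is at most $-\rho$. Hence $\|y(t)\|_\cW\le e^{-\rho t}\|y(0)\|_\cW$, both for the FE network and for~\eqref{eq:node}. Comparing the two norms gives~\eqref{eq:contr}. \hfill$\blacksquare$

\end{document}
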